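# Momentum in Reinforcement Learning Buys a Factor of Two

Claude

*Autonomous unpublished manuscript*

**Abstract.** Momentum Value Iteration (MoVI) is greedy with respect to the average of its past $q$-functions, so that approximation errors may cancel over iterations. We determine how much they cancel. For errors bounded by $\epsilon$ whose average vanishes, the worst asymptotic loss of MoVI is exactly $\gamma^2\epsilon/(1-\gamma)^2$, against $2\gamma\epsilon/(1-\gamma)^2$ without momentum. For $\gamma\ge 1/2$, this remains true when the errors are i.i.d. and centered. Instance-dependent analyses are limited too. When the only error is a fair coin on one state-action pair, MoVI can simulate any counter machine, so its convergence is undecidable. We deduce that every computable performance bound is essentially no better than the worst case on some instance that MoVI solves exactly.

## 1 Introduction

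When each iteration of Approximate Value Iteration (AVI) makes an error of size $\epsilon$, the resulting policy can lose $2\gamma\epsilon/(1-\gamma)^2$ (Bertsekas and Tsitsiklis, 1996; Scherrer and Lesner, 2012). A few schemes depend only on the average of the errors, and so converge under centered noise. They include Speedy Q-Learning (SQL, Azar et al., 2011), Dynamic Policy Programming (DPP, Azar et al., 2012) and KL-regularized value iteration (Vieillard et al., 2020b).

Vieillard, Scherrer, Pietquin and Geist (2020a) proposed MoVI to obtain this effect in a form suited to deep learning. Their bound involves the average of the errors, but also averages of errors weighted by the algorithm's own transition kernels. They prove convergence by assuming that these weighted errors are centered, and they check this numerically on random problems. Two questions remain. What is the best bound that holds without the assumption? And can the assumption be replaced by a condition that one can check on the problem?

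We answer both. Section 3 isolates a bias that MoVI incurs whenever its policy changes. Section 4.1 gives the exact worst-case loss as a function of the size of the errors and of their average. When the average vanishes, momentum gains a factor $2/\gamma$ over AVI and no more. Section 4.2 shows that the same bias can carry out arbitrary computations, so no algorithm recognizes the problems on which the errors cancel. Section 4.3 treats the generative model. The proofs are in the appendix.

## 2 Background

**Markov Decision Processes.** We consider finite MDPs with kernel $P$, reward $r$ and discount $\gamma\in(0,1)$. We write $H=1/(1-\gamma)$ and $H_k=(1-\gamma^k)H$, and $\|\cdot\|$ is the supremum norm. The Bellman operators are $T_\pi$ and $T_*$, with fixed points $q_\pi$ and $q_*$. The corresponding state values are $v_\pi$ and $v_*$. The set of deterministic policies that are greedy for $q$ is $\mathcal G(q)$.

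Action sets may depend on the state. To obtain a common action set, duplicate actions together with their errors.

**Momentum Value Iteration.** For $\rho\in[0,1]$, starting from $q_0=\psi_0=0$, the scheme is

$$
\pi_{k+1}\in\mathcal G(\psi_k),\qquad q_{k+1}=T_{\pi_{k+1}}q_k+\epsilon_{k+1},\qquad \psi_{k+1}=\rho\psi_k+q_{k+1}.
$$

Up to normalization, $\rho=1$ is the empirical mean analyzed by Vieillard et al. (2020a), and $\rho<1$ is their moving average with constant rate $\beta=\rho$. The case $\rho=0$ is AVI. Our results hold for every tie-breaking rule.

We say that $\pi_{k+1}(s)$ is *selected* at iteration $k$, and we define

$$
v_k(s)=q_k(s,\pi_{k+1}(s)),\qquad \ell_k=\|q_*-q_{\pi_{k+1}}\|,\qquad \bar\epsilon_k=\frac1{N_k}\sum_{j=1}^k\rho^{k-j}\epsilon_j,
$$

where $N_k=\sum_{j=1}^k\rho^{k-j}$. Thus $q_{k+1}=r+\gamma Pv_k+\epsilon_{k+1}$.

For $\rho=1$ and bounded errors, Theorem 1 of Vieillard et al. (2020a) gives

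$$
\ell_k\le H\|\bar\epsilon_{k+1}\|+\frac H{k+1}\sum_{j=0}^{k-1}\gamma^j\Big\|\sum_{i=1}^{k-j}P_{\pi_{i+j}}\cdots P_{\pi_{i+1}}(I-\gamma P_{\pi_i})\epsilon_i\Big\|+O(1/k). \tag{1}
$$

Their Assumption 1 requires each $P_{\pi_{i+j}}\cdots P_{\pi_{i+1}}\epsilon_i$ to have zero mean given the first $i-1$ iterations.

## 3 The switching bonus

Take $\rho=1$ and let $M_k(s)=\max_a\psi_k(s,a)$. The value that MoVI backs up is

$$
v_k(s)=\big[M_k(s)-M_{k-1}(s)\big]+\big[M_{k-1}(s)-\psi_{k-1}(s,\pi_{k+1}(s))\big]. \tag{2}
$$

The first bracket telescopes over iterations. The second is nonnegative, and it is positive whenever the selected action was behind at the previous iteration. We call it the *switching bonus*. If the errors keep two actions close in $\psi_k$, the lead keeps changing and the bonuses add up. Errors that cancel very well can do exactly this.

Consider three states $s,x_0,x_1$, with indices modulo 2. The state $x_i$ leads to $x_{i+1}$. In $s$, two *exits* $a_0,a_1$ lead to $x_1,x_0$ respectively, and a *loop* $b$ returns to $s$. The loop has reward $-c<0$ and all other rewards are zero. Selecting the loop gives $\ell_k=\gamma Hc$.

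Put the error $(-1)^{k+i}\epsilon$ on $x_i$ and on $(s,a_i)$, and no error on the loop. The partial sums of the errors never exceed $\epsilon$, and

$$
q_k(s,a_i)=(-1)^{k+i}\epsilon H_k .
$$

The sum $\psi_k(s,a_i)$ is bounded and has the sign of its last term. The leading exit therefore always has the value $+\epsilon H_k$.

If the loop were selected only finitely often, $q_k(s,b)$ would tend to $\gamma\epsilon H-c$. For $c<\gamma\epsilon H$, the sum $\psi_k(s,b)$ would then tend to $+\infty$, a contradiction. So MoVI loses $\gamma Hc$ infinitely often, and this can be arbitrarily close to $\gamma^2\epsilon H^2$. In particular, the kernels cannot be removed from (1).

For comparison, delete $a_1$ and give the loop the error $-(-1)^k\epsilon$. At odd $k$, AVI values the exit at $-\epsilon H_k$ and the loop at no less than $\epsilon H_k-c$. It selects the loop infinitely often whenever $c<2\epsilon H$. Hence the worst case of AVI is still $2\gamma\epsilon H^2$ when the average error vanishes.

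## 4 Analysis

### 4.1 Error propagation analysis

Let $\epsilon>0$ and $0\le\delta\le\epsilon$. We consider errors such that

$$
\|\epsilon_k\|\le\epsilon\ \text{ for all }k,\qquad \limsup_k\|\bar\epsilon_k\|\le\delta, \tag{3}
$$

and we define

$$
L(\epsilon,\delta)=\frac{\gamma^2(\epsilon+\delta)}{(1-\gamma)^2}+\frac{2\gamma\delta}{1-\gamma}.
$$

**Theorem 1.** *For every $\rho\in[0,1]$, every MDP and all errors satisfying (3), we have $\limsup_k\ell_k\le L(\epsilon,\delta)$.*

At $\delta=\epsilon$ this is the AVI bound $2\gamma\epsilon H^2$. At $\delta=0$ it is $\gamma^2\epsilon H^2$. The next result shows that the whole range is tight, and that independence across iterations does not help. The lower density of a set $S$ of iterations is $\liminf_K|S\cap[1,K]|/K$.

**Theorem 2.** *Let $\lambda\in(0,1)$.*

*(i) Let $\rho=1$. There are a deterministic MDP and periodic errors satisfying (3) such that $\ell_k=\lambda L(\epsilon,\delta)$ on a set of iterations of lower density at least $\gamma(1-\lambda)/5$. With the same errors, AVI has zero loss for all $k\ge1$.*

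*(ii) Let $\gamma\ge1/2$ and $\theta=\gamma+\rho-1>0$. There are a deterministic MDP and i.i.d. symmetric error vectors with $\|\epsilon_k\|\le\epsilon$ such that, almost surely, $\ell_k=\lambda\gamma\theta\epsilon H^2$ on a set of iterations of lower density at least $\theta(1-\lambda)/5$.*

Bounded i.i.d. centered errors satisfy (3) with $\delta=0$ almost surely when $\rho=1$. Letting $\lambda\to1$ therefore gives the exact constants.

**Corollary 1.** *Let $\rho=1$. The supremum of $\limsup_k\ell_k$ over all MDPs and all errors satisfying (3) is $L(\epsilon,\delta)$. For $\gamma\ge1/2$, the best almost sure bound over all MDPs and all i.i.d. centered errors bounded by $\epsilon$ is*

$$
L(\epsilon,0)=\frac{\gamma^2\epsilon}{(1-\gamma)^2}.
$$

The bad iterations are not rare. With $\rho=1$ and $\lambda=1/2$, even the time average of the loss is of order $\epsilon H^2$. Part (i) also shows that momentum can turn errors that are harmless to AVI into worst-case errors.

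Vieillard et al. (2020a) suggest that a constant rate $\beta$ improves on AVI by reducing variance. Part (ii) limits this improvement. As $\beta\to1$, neither the loss nor its frequency tends to zero, although the MDPs can be taken of bounded size.

### 4.2 About instance-dependent bounds

One could still hope for a criterion that reads the MDP and the law of the errors, and tells whether the errors cancel. We show that there is none. In this section $\rho=1$, and $\gamma$ and $\epsilon$ are fixed rational numbers.

A *coin instance* is an MDP with rational data and at most two actions per state, together with one distinguished state-action pair. The errors on this pair are independent and uniform on $\{-\epsilon,\epsilon\}$, and all other errors are zero. An instance is *good* if, almost surely, $\ell_k=0$ for all large $k$. It is *bad* if there is a constant $\ell>0$ such that, almost surely, $\ell_k=\ell$ for all large $k$.

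**Theorem 3.** *For every rational $\gamma\in(0,1)$, one can compute from any two-counter machine two coin instances $I$ and $I'$ with the following property. If the machine halts, then $I$ is good and $I'$ is bad. Otherwise, $I$ is bad and $I'$ is good.*

The construction stores each counter in the difference between the sums $\psi_k$ of two actions. The coin drives a clock that briefly raises this difference. The lead changes only if the counter is zero, so the switching bonus performs a zero test. The Bellman backup then carries the result to the other counters.

**Corollary 2.**

*(i) Neither the set of coin instances on which $\ell_k\to0$ almost surely nor its complement is recursively enumerable.*

*(ii) There is no computable function $K$ on coin instances such that every good instance satisfies $\mathbb P(\ell_k=0)\ge1/2$ for all $k\ge K$.*

*(iii) Let $\gamma\ge1/2$. Consider all rational MDPs with i.i.d. errors whose law is symmetric, rational, finitely supported and bounded by $\epsilon$. Let $U$ be a computable rational-valued function of such an instance, with $\limsup_k\ell_k\le U$ almost surely on each of them. Then, for every $\lambda<1$, some good instance has $U\ge\lambda L(\epsilon,0)$.*

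By (i), any checkable sufficient condition for convergence misses some convergent instances. By (ii), there is no computable rate even where MoVI converges. The bound (1) escapes (iii) because it involves the policies of the run itself.

### 4.3 About the sample complexity

Sampled MoVI replaces $Pv_k$ by $v_k(s')$, with one independent draw $s'\sim P(\cdot|s,a)$ for each pair and iteration. Under their Assumption 1, Vieillard et al. (2020a, Proposition 1) bound its loss by $O\big(H^3\sqrt{\ln(|\mathcal S||\mathcal A|)/k}\big)$, at fixed confidence and for rewards bounded by one. This bound fails without the assumption, for every discount factor.

**Proposition 1.** *Let $\gamma\in(0,1)$, $\rho\in[0,1]$ and $n\ge9$. There is an MDP with seven states, at most $n$ actions per state and rewards in $[0,1]$ on which, with probability at least $3/4$, Sampled MoVI has $\ell_k\ge\gamma^3H/4$ for all $3\le k\le\sqrt n/(2\ln n)$.*

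The number of iterations must therefore grow at least polynomially with the number of actions.

## 5 Related work and discussion

The closest work is that of Vieillard et al. (2020a). We do not contradict their statements, since their convergence result is conditional. We know of no published lower bound for MoVI.

**Algorithmic comparison.** Written in terms of $\psi_k$, SQL backs up only the first bracket of (2). The switching bonus is thus the whole difference between the two schemes. It is a form of the overestimation described by Thrun and Schwartz (1993). Its nonnegativity is the be-the-leader inequality of online learning (Kalai and Vempala, 2005), which we use in Theorem 1.

**Performance bounds.** For KL-regularized value iteration with bounded iterates, Vieillard et al. (2020b) bound the loss by $2H\|\bar\epsilon_k\|+O(1/k)$. Kozuno et al. (2022) prove nearly minimax sample complexity in this family. Both analyses regularize the evaluation step. Vieillard et al. (2020b) identify MoVI as a limit of the variant that does not, and leave that variant unanalyzed. Theorem 2 shows that their bound does not extend to this limit. Liu et al. (2025) and Chen et al. (2026) prove convergence of policy mirror descent with one-step evaluation, using exact or batched backups.

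**Other related constructions.** The costly loop comes from the tightness examples of Bertsekas and Tsitsiklis (1996, Example 6.4) and Scherrer and Lesner (2012). Our i.i.d. errors telescope along trajectories, as shaping rewards do (Ng et al., 1999). Gamarnik (2002) embeds counter machines in walks driven by zero tests. Balaji et al. (2019) simulate time-bounded counter programs to prove that finite-horizon value iteration is EXPTIME-complete. Like us, they obtain subtraction through offsets. Andrade et al. (2022) prove that continuous-time replicator dynamics in games are Turing complete. Theorem 3 concerns a single agent at any fixed discount, where the error-free algorithm always converges.

**Scope.** The errors in Theorems 2(ii) and 3 are independent across iterations, but their covariance across pairs is singular. The MDP of Theorem 2(ii) is exponentially large in the horizon. The MDPs of both theorems have several optimal actions. We do not determine the worst case under nondegenerate noise that is independent across pairs. Our results also say nothing about the empirical gains of Momentum-DQN.

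## 6 Conclusion

We gave the exact worst-case error propagation of MoVI. Errors with vanishing average, even i.i.d. ones, leave a loss that is quadratic in the horizon and only a factor $2/\gamma$ below the AVI bound. The cause is the bonus collected at each change of policy, which also makes convergence undecidable. A general error-averaging guarantee therefore requires changing the algorithm, for instance by removing this bonus as SQL does.

# Appendix

**Content.** Appendices A, B and C prove Theorems 1, 2 and 3. Appendix D proves Corollary 2, and Appendix E proves Proposition 1. Inequalities between vectors are componentwise, and $x^+=\max(x,0)$.

## A Proof of Theorem 1

Let $\bar q_k=\psi_k/N_k$ and $V_k=\sum_{j=1}^k\rho^{k-j}v_j$. The sequence $\bar q_k$ is bounded, and $N_{k-1}/N_k\to1$. Summing the updates and using $v_0=0$ gives

$$
\bar q_k=r+\bar\epsilon_k+\gamma PV_{k-1}/N_k. \tag{4}
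$$

**Upper bound on $\bar q_k$.** We have $v_k-v_*\le\max(q_k-q_*)$, so $\max(q_{k+1}-q_*)\le\gamma\max(q_k-q_*)+\epsilon$. Hence

$$
v_k\le v_*+\epsilon H+\gamma^k\|q_*\|. \tag{5}
$$

Since $\sum_{j<k}\rho^{k-1-j}\gamma^j=o(N_k)$, Equation (4) gives $\bar q_k\le q_*+\gamma\epsilon H+\delta+o(1)$.

**Lower bound on $\bar q_k$.** Let $M_k=\max_a\psi_k(\cdot,a)$. Then

$$
M_k(s)=\rho\psi_{k-1}(s,\pi_{k+1}(s))+v_k(s)\le\rho M_{k-1}(s)+v_k(s),
$$

so $M_k\le V_k$ by induction. Equation (4) now gives $\bar q_k\ge T_*\bar q_{k-1}-\delta-o(1)$. Therefore

$$
\max(q_*-\bar q_k)\le\gamma\max(q_*-\bar q_{k-1})+\delta+o(1),
$$

and $\bar q_k\ge q_*-\delta H-o(1)$.

**Bound on the loss.** The policy $\pi=\pi_{k+1}$ is greedy for $\bar q_k$. By the two bounds,

$$
v_*(s)-q_*(s,\pi(s))\le\Delta+o(1),\qquad \Delta=\gamma\epsilon H+\delta+\delta H .
$$

Thus $v_*-v_\pi\le H\Delta+o(1)$. Since $q_*-q_\pi=\gamma P(v_*-v_\pi)$, we get $\limsup_k\ell_k\le\gamma H\Delta$. Finally, $H=1+\gamma H$ gives $\gamma H\Delta=L(\epsilon,\delta)$. ∎

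## B Proof of Theorem 2

### B.1 Frequency of the loop

A *trap* is an MDP with one state $s$ that has several actions, all other states having one. The loop $b$ returns to $s$, and has reward $-c<0$ and constant error $\delta$. The other actions in $s$ are exits, after which $s$ is never visited again. All other rewards are zero, and all errors are bounded by $\epsilon$.

Let $B_k\in\{0,1\}$ indicate that the loop is selected at iteration $k$. Since $v_*=0$, we have $\ell_k=\gamma HcB_k$. The iterates of the exits do not depend on the policies or on $c$. Define

- $m_k$, the largest $\psi_k(s,a)$ over exits $a$;
- $w_k$, the smallest $q_k(s,a)$ among the exits that attain $m_k$;
- $\mu_k=m_k-\rho m_{k-1}$.

Quantities with negative index are zero.

**Lemma 1.** *Let $c_*=\delta+\liminf_K\frac1K\sum_{k=1}^K(\gamma w_{k-1}-\mu_k)$. If $c<c_*$, the set $\{k:B_k=1\}$ has lower density at least $(c_*-c)/(4\epsilon H)$.*

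*Proof.* Every entry of $q_k$ is at most $\epsilon H$, and the entries of the exits are at least $-\epsilon H$. So $w_k\le\epsilon H$, $\mu_k\ge-\epsilon H$ and $c_*\le2\epsilon H$.

Let $y_k=\psi_k(s,b)-m_k$. The same bounds give $(1-\rho)y_k\le2\epsilon H$. For $k\ge1$,

$$
y_k-\rho y_{k-1}=q_k(s,b)-\mu_k=\delta-c+\gamma v_{k-1}(s)-\mu_k. \tag{6}
$$

If $B_k=0$, then $y_k\le0$ and $v_k(s)\ge w_k$. If $B_k=1$, then $y_k\ge0$ and $v_k(s)=\mu_k+y_k-\rho y_{k-1}$. In both cases,

$$
v_k(s)\ge w_k-2\epsilon HB_k+y_k^+-\rho y_{k-1}^+. \tag{7}
$$

Set $z_k=y_k-\gamma y_{k-1}^+$. Equations (6) and (7) give

$$
z_k-\rho z_{k-1}\ge\delta-c+\gamma w_{k-1}-\mu_k-2\epsilon HB_{k-1}.
$$

Sum this over $1\le k\le K$, for a $K$ with $B_K=0$. The left side becomes $z_K+(1-\rho)\sum_{k<K}z_k$. Here $z_K\le0$ and $(1-\rho)z_k\le(1-\rho)y_k\le2\epsilon HB_k$. Hence

$$
4\epsilon H\sum_{k<K}B_k\ge\sum_{k=1}^K(\delta-c+\gamma w_{k-1}-\mu_k).
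$$

Fix $0<f<(c_*-c)/(4\epsilon H)$, so that $f<1$. There is a constant $C\ge0$ such that $\sum_{k<K}B_k\ge fK-C$ whenever $B_K=0$. For any other $K$, apply this at the last $K'<K$ with $B_{K'}=0$, if there is one. The loop is selected at all iterations between $K'$ and $K$, so $\sum_{k<K}B_k\ge fK-C-1$ for every $K$. ∎

### B.2 Periodic errors

Let $n\ge2$. Take states $x_0,\dots,x_{n-1}$ and exits $a_0,\dots,a_{n-1}$, with indices modulo $n$. Both $x_i$ and $a_i$ lead to $x_{i+1}$, and both receive the error $e(k+i)$ at iteration $k$, where

$$
e(j)=\epsilon\ \text{ if } n\mid j,\qquad e(j)=-\min\Big\{\epsilon,\frac{\epsilon+n\delta}{n-1}\Big\}\ \text{ otherwise}.
$$

The mean of $e$ is $\bar e=-\min\{\delta,(1-2/n)\epsilon\}$, so (3) holds. By induction, $q_k(s,a_i)=e(k+i)H_k$.

The exits are therefore ranked by the sum of $H_j$ over the $j\le k$ with $n\mid j+i$. As $H_j$ is strictly increasing, the unique leading exit for $k\ge1$ is the one with $n\mid k+i$. So $w_k=\epsilon H_k$.

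Moreover, $\frac1K\sum_{k\le K}\mu_k=m_K/K\to\bar eH$. Thus $c_*=\delta+\gamma\epsilon H-\bar eH$, which tends to $\Delta$ as $n\to\infty$.

Take $c=\lambda\Delta$, so that $\gamma Hc=\lambda L(\epsilon,\delta)$. Since $\Delta\ge\gamma\epsilon H$, Lemma 1 gives a lower density of at least $\gamma(1-\lambda)/5$ for large $n$.

Under AVI, every entry of $q_{k-1}$ is at most $\epsilon H_{k-1}$. So $q_k(s,b)\le\delta-c+\gamma\epsilon H_{k-1}<\epsilon H_k$, while some exit has the value $\epsilon H_k$. AVI never selects the loop for $k\ge1$. This proves (i).

### B.3 Independent errors

**Lemma 2.** *Let $\gamma\ge1/2$, $\rho\in[0,1]$ and $\eta>0$. There are deterministic exits and i.i.d. symmetric error vectors bounded by $\epsilon$ such that $|\psi_k(s,a)|\le\epsilon H$ for every exit $a$ and every $k$, and almost surely*

$$
\liminf_K\frac1K\sum_{k\le K}w_k\ge\epsilon H-\eta .
$$

*The size of the construction depends only on $\gamma$ and $\eta/\epsilon$.*

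*Proof.* Choose integers $1\le d_0\le d\le n$, in this order, such that

$$
2H\gamma^d<\gamma^{d_0},\qquad 2\epsilon H(\gamma^{d_0}+d^2/n)\le\eta .
$$

A *letter* is one of the $2n$ signed basis vectors of $\mathbb R^n$. Let $\omega_1,\omega_2,\dots$ be i.i.d. uniform letters, and set $\omega_k=0$ for $k\le0$.

There is one exit for each word $a=(a_0,\dots,a_{d-1})$ of pairwise orthogonal letters. It leads to a private path of $d$ states, the last of which is absorbing. Number the state-action pairs along this path $0,\dots,d$, with $(s,a)$ as pair $0$. Set $A_{-1}=0$ and $A_i=a_0+\dots+a_{\min(i,d-1)}$. At iteration $k$, pair $i$ receives the error

$$
\epsilon\Big\langle A_i-\frac\rho\gamma A_{i-1},\ \omega_k\Big\rangle .
$$

These error vectors are i.i.d. and symmetric. They are bounded by $\epsilon$ because $|1-\rho/\gamma|\le1$. The expression is the same for all $i\ge d$, so unrolling the updates gives

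$$
q_k(s,a)=\epsilon\sum_{i\ge0}\gamma^i\Big\langle A_i-\frac\rho\gamma A_{i-1},\ \omega_{k-i}\Big\rangle=Z_k(a)-\rho Z_{k-1}(a), \tag{8}
$$

where $Z_k(a)=\epsilon\sum_{i\ge0}\gamma^i\langle A_i,\omega_{k-i}\rangle$. Hence $\psi_k(s,a)=Z_k(a)$. Each inner product in $Z_k$ lies in $\{-1,0,1\}$, which proves the first claim.

Call $k\ge d$ *typical* if $\omega_k,\dots,\omega_{k-d+1}$ are pairwise orthogonal. This has probability at least $1-d^2/n$. By the law of large numbers along each residue class modulo $d$, the typical iterations almost surely have density at least $1-d^2/n$.

Let $k$ be typical. The word $(\omega_k,\dots,\omega_{k-d+1})$ has $Z_k\ge\epsilon H(1-2\gamma^d)$. A word with $\langle A_i,\omega_{k-i}\rangle\ne1$ for some $i<d_0$ has $Z_k\le\epsilon(H-\gamma^{d_0})$, which is smaller. So every leading word satisfies $\omega_{k-i}\in\{a_0,\dots,a_i\}$ for all $i<d_0$.

The letters $\omega_{k-i}$ are distinct, so induction on $i$ gives $a_i=\omega_{k-i}$ for $i<d_0$. The first $d_0$ inner products in (8) then equal one, and $w_k\ge\epsilon H(1-2\gamma^{d_0})$. At the other iterations, $w_k\ge-\epsilon H$. Averaging proves the second claim. ∎

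To prove (ii), build a trap on these exits with $\delta=0$, $c=\lambda\theta\epsilon H$ and $\eta=(1-\lambda)\theta\epsilon H/5$. Since $|m_k|\le\epsilon H$,

$$
\frac1K\sum_{k\le K}\mu_k=\frac1K\Big(m_K+(1-\rho)\sum_{k<K}m_k\Big)\le(1-\rho)\epsilon H+o(1).
$$

So $c_*\ge\theta\epsilon H-\eta$ almost surely. Lemma 1 gives the loss $\gamma Hc=\lambda\gamma\theta\epsilon H^2$ with lower density at least $\theta(1-\lambda)/5$. ∎

## C Proof of Theorem 3

Scaling rewards and errors by the same positive factor leaves the policies unchanged, so we take $\epsilon=1/2$.

### C.1 Encoding the machine

A two-counter machine has counters $C_1,C_2\in\mathbb N$, instructions $1,\dots,J$ and a halting label. Instruction $j$ acts on a counter $C_{i(j)}$ in one of two ways.

- An *increment* adds one to the counter and jumps to a given label.
- A *test* jumps to a given label if the counter is zero. Otherwise it subtracts one and jumps to a second given label.

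The machine starts at instruction $1$ with empty counters. Whether it halts is undecidable (Minsky, 1967).

Encode a configuration by $x\in\mathbb N^{2J}$, where

$$
x_j=\mathbf 1\{\text{the current label is not }j\},\qquad x_{J+j}=x_j+C_{i(j)}\qquad(1\le j\le J).
$$

Let $z_i(x)=\mathbf 1\{x_i=0\}$. The indicator that an increment $j$ is executed is $z_j$. The indicators of the two branches of a test $j$ are $z_{J+j}$ and $z_j-z_{J+j}$. Each of these events changes $x$ by a fixed vector. One step of the machine is therefore

$$
x\mapsto x+Wz(x)
$$

for a computable integer matrix $W$. Before halting, $\sum_{j\le J}z_j(x)=1$. After halting, $z(x)=0$. We write $x(1)$ for the initial configuration.

### C.2 The MDP

The MDP has an absorbing sink with reward zero, and the following states.

- A *coin* state has reward $1/2$, leads to the sink and carries the error. Its values $\zeta_k$, $k\ge1$, are independent fair bits. We set $\zeta_k=0$ for $k\le0$.
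- A state $u$ has reward $1$ and leads to the sink. Thus $1-v_{k-1}(u)=\mathbf 1_{k=1}$ for $k\ge1$.
- There are *gates* $g_0,g_1,\dots,g_{2J},g_\star$. Each gate $g$ has two actions $+$ and $-$, and a twin state $g'$ whose only action is a copy of $-$.
- Each state $y$ above has a *delay* state $Dy$, which has reward zero and leads to $y$. Thus $v_{k-1}(Dy)=\gamma v_{k-2}(y)$, with $v_{-1}=0$.

A gate is specified by a number $\alpha_0$ and a vector $\alpha$ indexed by the states, with $\|\alpha\|_1\le\gamma$. Action $+$ has reward $\alpha_0$ and moves to $y$ with probability $\alpha(y)^+/\gamma$. Action $-$ has reward zero and moves to $y$ with probability $(-\alpha(y))^+/\gamma$. The remaining probability goes to the sink.

Define the *score* $X_k=\psi_k(g,+)-\psi_k(g,-)$ and the *output* $Y_k=v_k(g)-v_k(g')$. Both are zero for $k\le0$. For $k\ge1$,

$$
X_k-X_{k-1}=\alpha_0+\langle\alpha,v_{k-1}\rangle,
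$$

and whenever $X_k\ne0$,

$$
Y_k=(X_k-X_{k-1})\,\mathbf 1\{X_k>0\}. \tag{9}
$$

We can thus prescribe the increment of a score as a constant plus any combination, with small enough coefficients, of $\mathbf 1_{k=1}$ and of the coin values and outputs at iterations $k-1$ and $k-2$. The instance $I$ is given by

$$
\begin{aligned}
X^0_k-X^0_{k-1}&=\kappa(\zeta_{k-1}-\zeta_{k-2})-\tfrac\kappa2\mathbf 1_{k=1},\\
X^i_k-X^i_{k-1}&=\kappa(Y^0_{k-1}-Y^0_{k-2})-\kappa\sum_{j=1}^{2J}W_{ij}Y^j_{k-1}+\big(\kappa^3(\tfrac12-x_i(1))-\kappa^2\big)\mathbf 1_{k=1},\\
X^\star_k-X^\star_{k-1}&=\kappa\sum_{j=1}^JY^j_{k-1}-\kappa^3/8,
\end{aligned} \tag{10}
$$

for $1\le i\le2J$. For $I'$, the last right-hand side is replaced by

$$
\kappa^2Y^0_{k-2}-\kappa\sum_{j=1}^JY^j_{k-1}-\kappa^3/8 .
$$

All coefficients are $O(\kappa)$, so we can compute a rational $\kappa\in(0,1]$ for which every gate has $\|\alpha\|_1\le\gamma$.

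### C.3 Optimal policies

Let $v$ be the true value of the policy that always plays $-$. It satisfies $v(g)=v(g')$, $v(Dy)=\gamma v(y)$ and $v(u)=1$.

The advantage of $+$ over $-$ at a gate is $\alpha_0+\langle\alpha,v\rangle$. Substituting $v$ for $v_{k-1}$ in (10) sends every output, the difference $\zeta_{k-1}-\zeta_{k-2}$ and the term $\mathbf 1_{k=1}$ to zero. In both instances, the advantage is therefore $-\kappa^3/8$ at $g_\star$ and zero at all other gates.

Hence $v=v_*$, and $(g_\star,+)$ is the only suboptimal pair. The gate $g_\star$ is entered only from $Dg_\star$, which is never entered. So $\ell_k=\gamma\kappa^3/8$ if $X_k^\star>0$, and $\ell_k=0$ if $X^\star_k<0$.

### C.4 The simulation

The first line of (10) gives $X^0_k=\kappa(\zeta_{k-1}-\frac12)$ for $k\ge1$. By (9),

$$
Y^0_{k-1}=\kappa t_k,\qquad t_k=\zeta_{k-2}(1-\zeta_{k-3}).
$$

We call an iteration with $t_k=1$ a *tick*. There is no tick before iteration $3$, and no two ticks are consecutive. Almost surely, the ticks have density $1/4$.

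Let the machine make one step per tick, so that $x(k+1)=x(k)+t_kWz(x(k))$. We claim that, for $k\ge1$ and $1\le i\le 2J$,

$$
X^i_k=\kappa^2(t_k-1)+\kappa^3\big(\tfrac12-x_i(k)\big),\qquad Y^i_k=\kappa^2t_k\,z_i(x(k)). \tag{11}
$$

We argue by induction. The first identity holds at $k=1$ by (10). At a later $k$, it follows from (10) and both identities at $k-1$. For the second identity there are two cases.

- If $t_k=0$, then $X^i_k\le-\kappa^2+\kappa^3/2<0$, so $Y_k^i=0$.
- If $t_k=1$, then $X^i_k$ is positive when $x_i(k)=0$ and negative otherwise. Also $t_{k-1}=0$, so $x(k)=x(k-1)$ and $X^i_k-X^i_{k-1}=\kappa^2$. Equation (9) gives $Y^i_k=\kappa^2z_i(x(k))$.

This proves (11).

Let $R_k=\sum_{j\le J}z_j(x(k))$, which indicates that the machine is still running. Then

$$
X^\star_k=\kappa^3\Big(\sum_{j=1}^{k-1}t_jR_j-\frac k8\Big)\ \text{ in }I,\qquad X^\star_k=\kappa^3\Big(\sum_{j=1}^{k-1}t_j(1-R_j)-\frac k8\Big)\ \text{ in }I'. \tag{12}
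$$

If the machine halts, then almost surely $R_k=0$ for all large $k$. So $X_k^\star/k$ tends to $-\kappa^3/8$ in $I$ and to $\kappa^3/8$ in $I'$. If it does not halt, then $R_k=1$ for all $k$ and the two limits are exchanged. Section C.3 concludes the proof. ∎

## D Proof of Corollary 2

**Part (i).** The set of machines that do not halt is not recursively enumerable. The map to $I'$ reduces it to the set of convergent instances, and the map to $I$ reduces it to the complement.

**Part (ii).** There is a universal $k_0$ such that $\mathbb P(\sum_{j<k}t_j>k/8)>1/2$ for all $k\ge k_0$. Suppose that $K$ exists. Given a machine, set $k=\max(K(I),k_0)$.

If the machine halts after more than $k$ steps, then $I$ is good and $R_j=1$ for all $j<k$. Equation (12) gives $\mathbb P(\ell_k=0)<1/2$, a contradiction. Running the machine for $k$ steps would therefore decide whether it halts.

**Part (iii).** We may take $\lambda\in(0,1)$ rational and $\epsilon=1/2$. From a machine we compute an instance that is good if the machine halts, and has $\limsup_k\ell_k\ge\lambda L(\epsilon,0)$ almost surely otherwise. If $U<\lambda L(\epsilon,0)$ held on all good instances, comparing $U$ with $\lambda L(\epsilon,0)$ would then decide halting.

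Start from $I$, without $g_\star$, its twin and their delays. All its actions are optimal. Let $r^-$ and $P^-$ be the reward vector and state transition matrix of the policy that plays $-$. Then

$$
v_k=r^-+\gamma P^-v_{k-1}+\xi_k+Y_k,
$$

where $\xi_k$ is the error at the coin state, and the vector $Y_k$ carries each output at its gate. Write $\bar v_K$ and $\bar Y_K$ for averages over the first $K$ iterations. Almost surely,

$$
\bar v_K=v_*+G\bar Y_K+o(1),\qquad G=(I-\gamma P^-)^{-1},
$$

and $G$ dominates the identity matrix entrywise.

Let $\nu$ be the uniform distribution on $g_1,\dots,g_J$, and let $\sigma=\kappa^2/(4J)$. The contribution of $g_0$ to $\nu G\bar Y_K$ tends to the computable rational number $\chi=\frac\kappa4(\nu G)(g_0)\ge0$. By (11), the other outputs are nonnegative. They are eventually zero if the machine halts, and $\nu\bar Y_K\to\sigma$ if it does not. Hence

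$$
\lim_K\nu(\bar v_K-v_*)=\chi\ \text{ if it halts},\qquad \liminf_K\nu(\bar v_K-v_*)\ge\chi+\sigma\ \text{ otherwise}. \tag{13}
$$

Choose a rational $p\in(0,1)$ such that

$$
\frac{\gamma^2(1-p)^2\epsilon H}{1-\gamma(1-p)}\ge\lambda L(\epsilon,0).
$$

Add a state $s$ with the exits of Lemma 2, for $\rho=1$ and $\eta=p\sigma/4$. Their errors are independent of the coin. Give $s$ one more action $b$, without error, which returns to $s$ with probability $1-p$ and otherwise moves according to $\nu$. Its reward is $-c-\gamma p\,\nu v_*$, where

$$
c=\gamma(1-p)\epsilon H+\gamma p(\chi+\sigma/2).
$$

Then $v_*(s)=0$, $q_*(s,b)=-c$, and $b$ is the only suboptimal action. Selecting it gives

$$
\ell_k=\frac{\gamma(1-p)c}{1-\gamma(1-p)}\ge\lambda L(\epsilon,0).
$$

The sums $\psi_K$ of the exits are bounded, while

$$
\frac{\psi_K(s,b)}K=\gamma(1-p)\big(\bar v_K(s)-\epsilon H\big)+\gamma p\big(\nu(\bar v_K-v_*)-\chi-\sigma/2\big)+o(1).
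$$

If the machine halts, (5) and (13) bound the upper limit of this expression by $-\gamma p\sigma/2$. So $b$ is selected finitely often, and the instance is good.

If the machine does not halt, suppose that $b$ is selected finitely often. Then $v_k(s)\ge w_k$ for all large $k$. By Lemma 2 and (13), the lower limit is at least $-\gamma\eta+\gamma p\sigma/2>0$. So $b$ eventually leads, a contradiction. ∎

## E Proof of Proposition 1

Take three absorbing states $z_0,z_{1/2},z_1$ with rewards $0,\frac12,1$. The other four states have reward zero.

- The state $s$ has $n$ actions. Each leads to $z_1$ with probability $p=(\ln n)/n\le1/4$, and to $z_0$ otherwise.
- The state $s'$ leads to $z_{1/2}$.
- The state $y$ chooses between moving to $s$ and moving to $s'$.
- The state $y'$ leads to $y$.

A policy that moves from $y$ to $s$ loses $\gamma^3H(\frac12-p)\ge\gamma^3H/4$ at $y'$.

Say that an action of $s$ *wins* at iteration $k$ if its draw is $z_1$. Its value $q_k$ is then $\gamma H_{k-1}$, and otherwise it is zero. Let $K=\lfloor\sqrt n/(2\ln n)\rfloor$. Consider the event that, up to iteration $K$, every iteration has a winner and no action wins twice. Its complement has probability at most

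$$
K(1-p)^n+\frac{nK^2p^2}2\le\frac Kn+\frac18\le\frac14 .
$$

On this event, let $2\le k\le K$. A current winner has $\psi_k=\gamma H_{k-1}>0$. An action that won at $j<k$ has $\psi_k=\rho^{k-j}\gamma H_{j-1}<\gamma H_{k-1}$, and all other actions have $\psi_k=0$. So a current winner is selected.

It follows that $v_k(s)=\gamma H_{k-1}=2v_k(s')$ for $1\le k\le K$. At $y$, every iterate up to $K$ of the move to $s$ is thus twice that of the move to $s'$, and it is positive from $k=3$ on. The move to $s$ is therefore selected for all $3\le k\le K$. ∎
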